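# Reversals of the Posterior under Misspecification: the Case of Pólya Urn Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Pólya urn sampling, the point at which a misspecified posterior concentrates depends on the sampling fraction. A Bayesian can therefore become nearly certain of one hypothesis and later, predictably, of another. We determine how often this can happen with two hypotheses. With $m$ colors and any nonzero reinforcement, the maximal number of reversals in the large-urn limit is exactly $2m-3$. With $N$ balls, fixed positive reinforcement and arbitrarily many colors, the maximal number within the first $N$ draws is $(1+o(1))(\log N)^2/(2\pi^2)$. Here the preferences must alternate at nonrandom times, each with failure probability at most $N^{-2}$. For *iid* sampling the latter number is zero for large $N$. We also characterize the linear families on which the point of concentration does not move.

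**Keywords:** Pólya L-divergence, Bayes factor, misspecification, Blaschke product, Jeffrey's rule

**AMS:** 62F15, 60F10, 60C05

## 1 Introduction

Let a prior be put on a set $\Phi$ of sampling distributions that does not contain the true distribution $r$. For *iid* data the posterior concentrates, under regularity conditions, on the members of $\Phi$ closest to $r$ in the Kullback–Leibler sense [2]. Versions for dependent data with a limiting divergence rate are given in [16], [5]. In these results a hypothesis is ranked by a single number, and further observations confirm the ranking.

Grendár, Judge and Niven [9] studied $n$ draws from a Pólya urn with $N$ balls, where $n/N\to\beta\in(0,1)$. Their Bayesian Sanov Theorem shows that the posterior concentrates on the minimizers over $\Phi$ of the Pólya L-divergence $L^c_\beta(\cdot\,\|\,r)$. The corresponding rate function for empirical measures is studied in [10], and is used in [17] to construct confidence intervals under sampling without replacement. These works keep $\beta$ fixed. An observer who watches the draws, however, passes through all values of $\beta$ in turn, and the divergence changes on the way. We ask how many times the posterior can be made to move back and forth between two hypotheses.

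To our knowledge this question has not been considered. Other kinds of instability are known for *iid* data. When two hypotheses are exactly tied, the posterior oscillates at random times [2]. In an infinite model it can keep moving among poor hypotheses [11]. The expected posterior probability of a false hypothesis can have several modes as a function of $n$ [12]. The reversals studied here involve only two hypotheses, occur at times fixed in advance, and occur with probability tending to one.

The proofs draw on ideas from elsewhere. Counting real zeros through the growth of an analytic function is classical, see [4], and the products that we use are familiar from Newman's work [15]. Urn profiles are constructed from analytic functions on the disc in [14], for an estimation problem. Oscillations on a logarithmic time scale are known in occupancy problems [8].

Sections 2 and 3 fix the notation. Section 4 answers the question for a given number of colors, and Section 5 for a given number of balls. Section 6 treats linear families.

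## 2 Urn Sampling and the Bayes Factor

The true urn contains $\alpha_i\ge1$ balls of color $i$, for $m\ge 2$ colors, and $N=\sum_i\alpha_i$ balls in all. Each drawn ball is put back with $c\in\mathbb Z$ further balls of its color. If $c<0$, all ball counts are taken to be divisible by $|c|$. The draws $X_1,X_2,\dots$ are exchangeable. For $c>0$ they are conditionally *iid* given a vector $P$ with the Dirichlet$(\alpha_1/c,\dots,\alpha_m/c)$ distribution [3]. For $c=0$ the same holds with $P=\alpha/N$. The symbols $\Pr$ and $E$ always refer to the true urn.

The Bayesian knows $N$ and $c$, and compares two initial configurations, with $a_i\ge1$ and $b_i\ge1$ balls of color $i$. Each has $N$ balls in all. Let $n_i$ be the number of occurrences of color $i$ in the first $n$ draws. The logarithm of the Bayes factor of $a$ against $b$ is

$$\Lambda_n=\sum_i g_i(n_i),\qquad g_i(l)\triangleq\sum_{j=0}^{l-1}d_i(j),\qquad d_i(j)\triangleq\log\frac{a_i+cj}{b_i+cj}.\tag{1}$$

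With equal prior weights, the posterior probability of $a$ is $1/(1+e^{-\Lambda_n})$.

## 3 Pólya L-divergence as a Function of the Sampling Fraction

Let $m$ and $c\neq0$ be fixed. Suppose that $\alpha/N\to r$, $a/N\to q$ and $b/N\to p$, where the limits are strictly positive probability mass functions (pmf's). With $t\triangleq\beta c$, the Pólya L-divergence of [9] can be written as

$$L^c_\beta(q\,\|\,r)=\frac1t\sum_i\big[q_i\log q_i-(q_i+tr_i)\log(q_i+tr_i)\big].\tag{2}$$

Put $v_i\triangleq q_i/r_i$, $w_i\triangleq p_i/r_i$ and $t_*\triangleq-\min_i\min(v_i,w_i)$. Call $\beta>0$ *admissible* if $\beta c>t_*$. This is no restriction when $c>0$. When $c<0$ it means that no color is exhausted under either hypothesis. Differentiation in $t$ gives

$$\Delta(t)\triangleq t\big\{L^c_\beta(p\,\|\,r)-L^c_\beta(q\,\|\,r)\big\}=\int_0^t\sum_i r_i\log\frac{v_i+s}{w_i+s}\,ds.\tag{3}$$

Let $n/N\to\beta$ with $\beta$ admissible. The count $n_i$ has mean $n\alpha_i/N$ and variance $O(N)$, and $g_i(n_i)/N$ is a Riemann sum. Hence

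$$\Lambda_n/N\to\Delta(\beta c)/c\quad\text{in probability},\tag{4}$$

in agreement with [9]. A *reversal* is a change of sign of $\beta\mapsto\Delta(\beta c)$ on the admissible range. By (4), the posterior concentrates exponentially fast on different hypotheses on the two sides of a reversal.

For example, take $c=1$, $r=(0.2,0.8)$, $q=(0.03,0.97)$ and $p=(0.5,0.5)$. Then $\Delta(t)/t$ is about $-0.033$ near $t=0$ and about $0.023$ at $t=1$. The posterior first settles on $p$ and then leaves it for $q$, although the observed frequencies stay near $r$.

## 4 Reversal Theorem for $m$ Colors

**Reversal Theorem for $m$ Colors.** *Let $m\ge2$ and $c\ne0$.*

*(i) For strictly positive pmf's $r,q,p$, either $\Delta\equiv0$, or $\Delta$ has at most $2m-3$ zeros in $(t_*,\infty)\setminus\{0\}$. In particular, there are at most $2m-3$ reversals.*

*(ii) Let $0<\beta_0<\dots<\beta_{2m-3}$ satisfy $\beta_jc>-1$. There are strictly positive pmf's $r,q,p$ for which all $\beta_j$ are admissible and the numbers $\Delta(\beta_jc)$ are nonzero and alternate in sign.*

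*Proof.* (i) By (3),

$$\Delta''(t)=\sum_i r_i\Big(\frac1{v_i+t}-\frac1{w_i+t}\Big).$$

Since $\sum r_iv_i=\sum r_iw_i=1$, this is $O(t^{-3})$ at infinity. Over the common denominator of degree $2m$, its numerator therefore has degree at most $2m-3$. Also $\Delta(0)=0$ and $\Delta'(\infty)=0$, so $\Delta''\equiv0$ implies $\Delta\equiv0$.

Suppose that $\Delta\not\equiv 0$ has $Z$ zeros besides $0$. By Rolle's theorem $\Delta'$ has at least $Z$ zeros. As $\Delta'$ also vanishes at infinity, $\Delta''$ has at least $Z$ zeros. Thus $Z\le2m-3$.

(ii) Let $D\triangleq2m-1$ and $\rho_l\triangleq2^{1-D}\binom Dl$ for $0\le l\le D$. These weights sum to one over even $l$, and also over odd $l$. Number the colors $0,\dots,m-1$ and put $r_i\triangleq\rho_{2i}=\rho_{D-2i}$. For $x=(x_0,\dots,x_D)$ define

$$\sigma_k(x)\triangleq\sum_l(-1)^l\rho_lx_l^k .$$

At $\xi\triangleq(0,1,\dots,D)$ these are $D$-th finite differences, up to a constant factor. So $\sigma_k(\xi)=0$ for $k<D$, and $\gamma_D\triangleq\sigma_D(\xi)\ne0$.

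The Jacobian of $(\sigma_1,\dots,\sigma_{D-1})$ at $\xi$ is a Vandermonde matrix with rescaled rows and columns, and has full rank. Hence for any real $\gamma_2,\dots,\gamma_{D-1}$ there is $x=x(\varepsilon)$, tending to $\xi$ as $\varepsilon\downarrow0$, with

$$\sigma_1(x)=0,\qquad\sigma_k(x)=\varepsilon^{D-k}\gamma_k\quad(2\le k<D).$$

The even and the odd coordinates of $x$ have the same $\rho$-weighted mean. Subtract this mean from every coordinate. By the binomial theorem we still have $\sigma_0=\sigma_1=0$, and $\sigma_k=\varepsilon^{D-k}(\gamma_k+o(1))$ for $2\le k\le D$. Now put

$$q_i\triangleq r_i(1+\varepsilon x_{2i}),\qquad p_i\triangleq r_i(1+\varepsilon x_{D-2i}).$$

For small $\varepsilon$ these are strictly positive pmf's, and every $\beta_j$ is admissible. Expanding the logarithms in (3) gives, for fixed $t>-1$ and $y\triangleq1/(1+t)$,

$$\varepsilon^{-D}\Delta(t)\longrightarrow\sum_{k=2}^{D}\frac{(-1)^{k-1}\gamma_k}{k(k-1)}\,(1-y^{k-1}).$$

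The limit is a polynomial in $y$ of degree $2m-2$. It vanishes at $y=1$ and has a fixed nonzero leading coefficient, and it is otherwise arbitrary. The points $1/(1+\beta_jc)$ all lie on one side of $1$. Place one of the remaining $2m-3$ roots between each pair of consecutive points, and take $\varepsilon$ small. □

The choice of $r$ matters. For uniform $r$, the zeros of $\Delta'$ are roots of $\prod(v_i+t)-\prod(w_i+t)$. This polynomial has degree at most $m-2$, so there are at most $m-2$ reversals.

## 5 Reversal Theorem for $N$ Balls

In the construction above the evidence per draw has order $\varepsilon^{2m-1}$. In a finite urn, evidence that weak may be lost in the sampling noise. We now fix the number of balls and leave the number of colors free. As in [9], the sampling fraction does not exceed one.

Let $c\ge0$. A *schedule of $k$ reversals* consists of three configurations $\alpha,a,b$ of $N$ balls on a common set of colors, and nonrandom integer times $1\le T_0<\dots<T_k\le N$, such that

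$$\Pr\big((-1)^j\Lambda_{T_j}\le0\big)\le N^{-2},\qquad j=0,\dots,k.\tag{5}$$

Let $K_c(N)$ be the largest $k$ for which a schedule exists, or zero if none exists.

**Reversal Theorem for $N$ Balls.** *For all large $N$, $K_0(N)=0$. For every fixed integer $c\ge1$,*

$$K_c(N)=(1+o(1))\,\frac{\log^2N}{2\pi^2}\qquad(N\to\infty).$$

*Moreover, let $c\geq 1$ and $0<\eta<1/6$. For all large $N$ there is a schedule with $k\ge(1-6\eta)\log^2N/(2\pi^2)$ and $T_0\ge N^\eta$ such that*

$$\Pr\big((-1)^j\Lambda_{T_j}\ge\sqrt{T_j}\ \text{ for all }j\big)\ge1-\exp(-N^{\eta^2}).\tag{6}$$

*Proof.* Steps 1–3 give the upper bound and Steps 4–7 the construction. Throughout, $N$ is large.

**Step 1. A reliable preference needs a large mean.** Let $c\ge0$, $a\ne b$ and $1\le n\le N$. Put

$$M(n)\triangleq\sum_iE|g_i(n_i)|>0.$$

Each $d_i$ has constant sign, and $|d_i|$ is nonincreasing. So $|g_i(n_i)|\ge(n_i/n)|g_i(n)|$. Since $En_i\ge n/N$, it follows that

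$$|\Lambda_n|\le\sum_i|g_i(n)|\le NM(n).\tag{7}$$

Next, $|d_i(j)|$ is the integral of $1/(v+cj)$ over an interval of values $v\ge1$. Therefore $|d_i(j)|\le|d_i(l-1)|\,(1+c(l-1))/(1+cj)$ for $j<l$. Summing over $j$ gives

$$|g_i(l)|\le\ell\cdot l\,|d_i(l-1)|\quad(1\le l\le N),\qquad\ell\triangleq(1+c)(1+\log N).\tag{8}$$

Let $\mathscr X_+\triangleq\{i:a_i>b_i\}$ and $\rho\triangleq P(\mathscr X_+)$. Let $S$ count the first $n$ draws that fall in $\mathscr X_+$. Let $A$ and $B$ be the sums of $E(|g_i(n_i)|\mid P)$ over $\mathscr X_+$ and over its complement. Then $E(\Lambda_n\mid P)=A-B$.

The statistic $\Lambda_n$ is symmetric in the draws, and $\Lambda_{n-1}$ is independent of $X_n$ given $P$. Hence

$$\begin{aligned}E\big(\Lambda_n(S-n\rho)\mid P\big)&=nE\big((\Lambda_n-\Lambda_{n-1})(\mathbf 1\{X_n\in\mathscr X_+\}-\rho)\mid P\big)\\&=\sum_i(\mathbf 1\{i\in\mathscr X_+\}-\rho)\,E\big(n_id_i(n_i-1)\mid P\big),\end{aligned}$$

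where $n_id_i(n_i-1)$ is read as zero if $n_i=0$. Every summand is nonnegative. By (8), the sum is at least $((1-\rho)A+\rho B)/\ell\ge\min(A,B)/\ell$. Since $A+B=|A-B|+2\min(A,B)$, we obtain

$$M(n)\le E|\Lambda_n|+2\ell\,E\big(|\Lambda_n|\,|S-n\rho|\big).$$

By Hoeffding's inequality [13], $|S-n\rho|\le\sqrt{2n\log N}$ outside an event of probability at most $2N^{-4}$. By (7), that event contributes at most $2N^{-2}M(n)$ to the last expectation. Thus, for $N$ larger than a constant depending only on $c$,

$$M(n)\le\sqrt n\,\log^2N\cdot E|\Lambda_n|.\tag{9}$$

Now take a schedule, and let $n=T_j$. By (5), (7) and (9), the negative part of $(-1)^j\Lambda_n$ has expectation at most $M(n)/N\le\frac14E|\Lambda_n|$. Consequently

$$(-1)^jE\Lambda_{T_j}\ \ge\ \tfrac12E|\Lambda_{T_j}|\ \ge\ \frac{M(T_j)}{2\sqrt{T_j}\,\log^2N}.\tag{10}$$

If $c=0$, then $E\Lambda_n=nE\Lambda_1$, and (10) forces $k=0$. From now on $c\ge1$.

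**Step 2. The mean is analytic in $n$.** Summing a geometric series shows that

$$|g_i(l)|=\int_0^1\big(1-(1-y)^l\big)\,\mu_i(dy),\qquad\mu_i(dy)\triangleq\Big|\int_{b_i/c}^{a_i/c}(1-y)^{\tau-1}d\tau\Big|\,\frac{dy}y.\tag{11}$$

Also $E((1-y)^{n_i}\mid P)=(1-yP_i)^n$. The substitution $x=-\log(1-yP_i)$ therefore gives positive measures $\lambda_i$, not depending on $n$, with

$$E|g_i(n_i)|=\int_0^\infty(1-e^{-nx})\,\lambda_i(dx).$$

So $E\Lambda_n=f(n)$, where

$$f(z)\triangleq\sum_i\operatorname{sgn}(a_i-b_i)\int_0^\infty(1-e^{-zx})\,\lambda_i(dx)$$

is analytic for $\operatorname{Re}z>0$ and real on the positive axis. In this half-plane

$$|1-e^{-zx}|\le\min(2,|z|x)\le4\,|1+z/n|\,(1-e^{-nx}).$$

Hence $f(z)/(1+z/n)$ is bounded there by $4M(n)$.

By (10), $f$ has a zero $\zeta_s$ in each interval $(T_{s-1},T_s)$. Dividing out these zeros by the Schwarz lemma, and evaluating at $z=n$, yields

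$$|f(n)|\le8M(n)\prod_{s=1}^k\Big|\frac{n-\zeta_s}{n+\zeta_s}\Big|.\tag{12}$$

For $u>0$ put

$$G(u)\triangleq\log\frac{e^u+1}{e^u-1}=2\sum_{l\text{ odd}}\frac{e^{-lu}}l .$$

This function is positive, decreasing and convex, and $\int_0^\infty G=\pi^2/4$. The $s$-th factor in (12) equals $\exp(-G(|\log n-\log\zeta_s|))$.

Let $u_j\triangleq\log T_j$. To each $s\ne j$ assign the zero adjacent to $T_s$ on the side of $T_j$. These zeros are distinct, and each is closer to $T_j$ than the corresponding $T_s$. So (10) and (12) give

$$\sum_{s\ne j}G(|u_s-u_j|)\le\tfrac12u_j+\log(16\log^2N).\tag{13}$$

**Step 3. Counting.** Fix $0<\varepsilon<1/2$, and choose $W$ so large that $\int_{2/W}^{\varepsilon W}G\ge(1-\varepsilon)\pi^2/4$. Suppose that the window $[(w-1)W,wW)$ contains $l\ge W^2$ of the points $u_j$. For these points the right side of (13) is at most

$$R_w\triangleq wW/2+\log(16\log^2N).$$

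The window contains $l-d$ differences $u_{j+d}-u_j$ of lag $d$, and their sum is at most $dW$. Put $h\triangleq W/((1-\varepsilon)l)\le2/W$. Sum (13) over the window and apply Jensen's inequality:

$$lR_w\ \ge\ 2\sum_{1\le d\le\varepsilon l}(l-d)\,G\Big(\frac{dW}{l-d}\Big)\ \ge\ 2(1-\varepsilon)l\sum_{1\le d\le\varepsilon l}G(dh)\ \ge\ \frac{2(1-\varepsilon)l}h\int_{2/W}^{\varepsilon W}G.$$

Thus every window contains at most $W^2+2WR_w/((1-\varepsilon)^3\pi^2)$ points. Summing over $1\le w\le1+(\log N)/W$ gives

$$k\le\frac{\log^2N}{2\pi^2(1-\varepsilon)^3}+O_\varepsilon(\log N\log\log N).$$

Since $\varepsilon$ is arbitrary, the upper bound follows.

**Step 4. An oscillating profile.** From here on, constants may depend on $c$ and $\eta$. Put

$$\kappa\triangleq\tfrac12+\eta,\qquad\theta\triangleq\frac{1-4\eta}{2\pi},\qquad H(x)\triangleq x^\kappa\cos(\theta\log^2x)\quad(\operatorname{Re}x>0),$$

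and $H(0)\triangleq0$. If $\operatorname{Re}x\ge1$, then $|\operatorname{Im}\log^2x|\le\pi\log|x|$. Since $\kappa+\pi\theta=1-\eta$, it follows that $|H''(x)|\le C|x|^{-1-\eta/2}$ there. For real $x\ge1$ we have $|H'(x)|\le Cx^{\kappa-1}(1+\log x)$.

The function $\Psi(z)\triangleq H(1+N(1-z))-1$ is analytic for $|z|<1+1/N$ and vanishes at $z=1$. We may therefore write

$$\Psi(z)=\sum_{s\ge1}\psi_s(1-z^s)$$

with real $\psi_s$. Hardy's inequality [7, Section 3.6] states that $\sum_{l\geq 0}|F_l|/(l+1)\le\frac12\int_{-\pi}^\pi|F(e^{\mathrm i\phi})|\,d\phi$ for $F=\sum F_lz^l$ analytic on the closed unit disc. Applied to $\Psi''$, it gives

$$\sum_{s\ge2}s|\psi_s|\le CN^2\int_{-\pi}^{\pi}(1+N|\phi|)^{-1-\eta/2}\,d\phi=O(N).$$

Also $|\psi_1|=N|H'(1+N)|=O(N)$. So there is a constant $\delta>0$ with

$$\delta\sum_{s\ge1}s|\psi_s|\le N/4.\tag{14}$$

After a modification in Step 7, $\delta\psi_s$ will become a signed number of colors that have $s$ balls each in the true urn.

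**Step 5. The evidence carried by the profile.** Let $g$ and $\mu$ be the function (1) and the measure (11) for $(a_i,b_i)=(2,1)$. Note that $0\le g(n)\le1+\log n$. For $s\le N$, let $\bar g_s(n)$ be the expectation of $g(n_i)$ for a color with $\alpha_i=s$. It does not depend on how the other balls are colored. We estimate

$$F(n)\triangleq\sum_{s\le N}\psi_s\,\bar g_s(n),\qquad N^\eta\le n\le N^{1-\eta}.$$

A color with $s$ balls is absent from $l$ given draws with probability

$$\Pi_s(l)\triangleq\prod_{j=0}^{l-1}\Big(1-\frac s{N+cj}\Big).$$

Mark each draw independently with probability $y$. Then $E(1-y)^{n_i}$ is the probability that no marked draw has color $i$. By exchangeability it equals $E\,\Pi_s(Y)$, where $Y$ is binomial$(n,y)$. So (11) gives

$$F(n)=\int_0^1EV(Y)\,\mu(dy),\qquad V(l)\triangleq\sum_{s\le N}\psi_s\big(1-\Pi_s(l)\big).$$

We have $0\le(1-x)^s-(1-sx)\le s^2x^2/2$ for $0\le x\le1$. Comparing two products factor by factor, we find for $1\le s,l\le N$ that

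$$0\le\Pi_1(l)^s-\Pi_s(l)\le\frac{ls^2}{2N^2}\exp\Big(-\frac{(l-1)s}{(1+c)N}\Big)\le\frac{Cs}N.$$

By (14), which also bounds $\sum_{s>N}|\psi_s|$, it follows that $V(l)=\Psi(\Pi_1(l))+O(1)$. Moreover $N(1-\Pi_1(l))=l+O(l^2/N)$. The bound on $H'$ now yields

$$V(l)=H(l)+O\big((1+n^\kappa N^{-\eta})\log N\big),\qquad1\le l\le n.$$

At $l=0$ both $V$ and $H$ vanish. Integrating the error therefore multiplies it only by $\int\Pr(Y\ge1)\,\mu(dy)=g(n)=O(\log N)$.

Finally, $|EH(Y)-H(ny)|\le C\sqrt{ny}$. For $ny\le1$ this follows from $|H(x)|\le x^\kappa$. For $ny\ge1$ it holds because $H$ is Lipschitz on $\{0\}\cup[1,\infty)$. Since $\int\sqrt y\,\mu(dy)<\infty$ and $\sqrt n\le n^\kappa N^{-\eta^2}$, we conclude that

$$F(n)=\int_0^1H(ny)\,\mu(dy)+O\big(n^\kappa N^{-\eta^2}\big).\tag{15}$$

**Step 6. The oscillation survives the integration.** Put $\omega\triangleq2\theta\log n$ and substitute $y=e^{-v}$. The integral in (15) becomes

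$$n^\kappa\operatorname{Re}\Big[e^{\mathrm i\theta\log^2n}\int_{1/c}^{2/c}I_\tau(\omega)\,d\tau\Big],$$

where

$$I_\tau(\omega)\triangleq\int_0^\infty e^{-\mathrm i\omega v}v^{\tau-1}A_\tau(v)\,dv,\qquad A_\tau(v)\triangleq e^{-\kappa v+\mathrm i\theta v^2}\Big(\frac{1-e^{-v}}v\Big)^{\tau-1}.$$

The function $A_\tau$ is smooth on $[0,\infty)$, and $A_\tau(0)=1$. It decays exponentially, together with its derivatives, uniformly in $\tau$.

Write $A_\tau(v)=e^{-v}Q_\tau(v)+\tilde A_\tau(v)$, where $Q_\tau$ is the cubic Taylor polynomial of $e^vA_\tau(v)$ at zero. The remainder $\tilde A_\tau$ vanishes to fourth order at zero, so three integrations by parts bound its contribution by $O(\omega^{-3})$. The other terms are Gamma integrals. As $\tau\le2$, this gives, uniformly in $\tau$,

$$I_\tau(\omega)=\Gamma(\tau)e^{-\mathrm i\pi\tau/2}\omega^{-\tau}+O(\omega^{-\tau-1}).$$

The integral over $\tau$ is dominated by its lower endpoint. The error in (15) is negligible, because $\omega$ has order $\log N$. Hence, uniformly for $N^\eta\le n\le N^{1-\eta}$,

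$$F(n)=\frac{\Gamma(1/c)\,n^\kappa}{\omega^{1/c}\log\omega}\Big[\cos\Big(\theta\log^2n-\frac\pi{2c}\Big)+o(1)\Big].\tag{16}$$

Over this range the phase increases by $\theta(1-2\eta)\log^2N+o(1)$, in steps of size $o(1)$. Choose integers $T_0<\dots<T_k$ at which it is within $o(1)$ of successive multiples of $\pi$, starting with an even multiple. Then

$$k=\frac{(1-4\eta)(1-2\eta)}{2\pi^2}\log^2N+O(1),\qquad(-1)^jF(T_j)\ge\frac{T_j^\kappa}{\log^2N}.\tag{17}$$

In particular $k\ge(1-6\eta)\log^2N/(2\pi^2)$.

**Step 7. The urns.** Consider the real vectors $(x_s)_{s\le N}$ for which the $k+2$ quantities $\sum x_s$ and $\sum x_s\bar g_s(T_j)$ take the same values as for $(\delta\psi_s)_{s\le N}$. Minimize $\sum s|x_s|$ over them. This linear program has a basic optimal solution, which has at most $k+2$ nonzero entries. Round the entries towards zero, to integers $h_s$. By (14), and since $\sum_{s\geq 1}\psi_s=\Psi(0)=O(N^\kappa)$,

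$$\sum s|h_s|\le\frac N4,\qquad\sum h_s=O(N^\kappa),\qquad\sum h_s\bar g_s(T_j)=\delta F(T_j)+O(\log^3N).$$

For each $s$ create $|h_s|$ colors with $\alpha_i=s$. Give them $(a_i,b_i)=(2,1)$ if $h_s>0$, and $(a_i,b_i)=(1,2)$ if $h_s<0$. Their expected contribution to $\Lambda_n$ is $\sum h_s\bar g_s(n)$.

Add one more color, numbered $0$, to bring all three totals to $N$. Then $\alpha_0,a_0,b_0\ge N/2$ and $|a_0-b_0|=|\sum h_s|$. For $n\le N^{1-\eta}$ this color contributes $O(nN^{\kappa-1})=O(n^\kappa N^{-\eta/3})$. So (17) implies

$$(-1)^jE\Lambda_{T_j}\ge\frac{\delta\,T_j^\kappa}{2\log^2N}.\tag{18}$$

It remains to control the fluctuations. All $|d_i(j)|$ are at most $\log2$, so recoloring one entry of the sample changes $\Lambda_n$ by less than $2$. Label the balls, and couple two continuations of the process by drawing the same labels. A change in the color of draw $l$ then recolors only that draw and the later draws descended from the $c$ balls it added. The expected number of recolored draws is $1+c(n-l)/(N+cl)\le1+c$.

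The Doob martingale of $\Lambda_n$ therefore has increments bounded by $2(1+c)$. Azuma's inequality [1] gives

$$\Pr\big(|\Lambda_n-E\Lambda_n|>x\big)\le2\exp\Big(-\frac{x^2}{8(1+c)^2n}\Big).$$

Take $n=T_j$, and let $x$ be half the right side of (18). Then $x\ge\sqrt{T_j}$, and $x^2/n$ is at least a constant times $N^{2\eta^2}/\log^4N$. A union bound over $j$ proves (6), and hence (5). Letting $\eta\downarrow0$ completes the proof. □

The constant $1/(2\pi^2)$ is not tied to the exact form of (5). By (6), it is unchanged if $N^{-2}$ is replaced by $N^{-A}$ for any fixed $A\ge2$. It is also unchanged if (5) is replaced by the requirement that $(-1)^jE\Lambda_{T_j}$ exceed the standard deviation of $\Lambda_{T_j}$. That requirement gives the first inequality of (10) directly. The construction meets it, since there $\operatorname{Var}\Lambda_n\le4(1+c)^2n$.

## 6 Linear Families

The Pólya extension of Empirical Likelihood in [9] uses projections on a linear family

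$$\mathscr L\triangleq\Big\{q:\sum_iq_iu_j(i)=\bar u_j,\ j=1,\dots,J\Big\}.$$

Here the counterpart of a reversal is a return of the projection to a point that it has left.

Let $r$ be strictly positive and $U\triangleq\operatorname{span}(1,u_1,\dots,u_J)$. Call $t\ne0$ *feasible* if some $q\in\mathscr L$ has $q_i>\max(0,-t)r_i$ for all $i$. On the region defined by these inequalities, (2) is strictly convex in $q$. Its partial derivatives $-t^{-1}\log(1+tr_i/q_i)$ tend to $-\infty$ at the boundary. So for feasible $t$ the projection $\hat q(t)$ is unique, and it is the member $q$ of $\mathscr L$ in this region that satisfies

$$\log(1+t\,r/q)\in U.\tag{19}$$

Call $q\in\mathscr L$ a *Jeffrey update* of $r$ if it is strictly positive and the indicator of every level set of $r/q$ lies in $U$. The constraints then fix the probabilities of the cells of a partition, and $q$ is proportional to $r$ within each cell. Such updates are known to minimize many divergences at once [6].

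**Proposition.** *If $\mathscr L$ contains a Jeffrey update $q$ of $r$, then $\hat q(t)=q$ for every feasible $t$. Otherwise $\hat q(t)$ takes each value for at most $J$ feasible $t$. If $m\ge J+2$, the bound is attained, for a suitable $\mathscr L$, at any $J$ prescribed distinct points of $(-1,\infty)\setminus\{0\}$.*

*Proof.* Let $q$ be a Jeffrey update and $t$ feasible. All members of $\mathscr L$ give the same mass to each level set of $r/q$, so $q_i>\max(0,-t)r_i$ for all $i$. Every function of $r/q$ lies in $U$, so (19) holds.

Now let $\hat q(t_j)=q$ for distinct $t_1,\dots,t_{J+1}$, and let $r/q$ take $d$ distinct values. A nontrivial combination of the functions $1,\log(1+t_1z),\dots,\log(1+t_lz)$ has at most $l$ zeros on the interval where they are defined. Indeed, unless it is constant, its derivative is a nonzero rational function with numerator of degree at most $l-1$.

Take $l=\min(d,J+2)-1$. Evaluated at $z=r/q$, these functions give $l+1$ linearly independent vectors, which lie in $U$ by (19). Since $\dim U\le J+1$, we must have $l+1=d$. The vectors then span all functions of $r/q$, so $q$ is a Jeffrey update.

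For the last claim, choose $q$ close to $r$ with all ratios $r_i/q_i$ distinct. Put $u_j\triangleq\log(1+t_jr/q)$ and $\bar u_j\triangleq\sum_iq_iu_j(i)$. Then $\hat q(t_j)=q$ for $j\le J$, by (19). A further visit would make $q$ a Jeffrey update, which is impossible because $m>\dim U$. □

## 7 Summary

Under Pólya sampling, exponential concentration of a misspecified posterior need not be final. For two hypotheses and $m$ colors, the Pólya L-divergence allows $2m-3$ reversals and no more, whichever sign the nonzero reinforcement has. On a linear family the projection stays fixed exactly when it is a Jeffrey update.

In a finite urn with positive reinforcement, two facts limit the number of reversals. The expected evidence is analytic in the number of draws, so rapid oscillation makes it small. A reliable preference requires it to exceed the sampling noise. Together they give $(1+o(1))\log^2N/(2\pi^2)$ reversals within $N$ draws, with a leading constant that does not depend on $c\geq 1$. The urns that attain this count have a number of colors that grows with $N$. We have not determined the corresponding finite-urn count for $c<0$, or beyond the first $N$ draws.

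## References

[1] Azuma, K. (1967). Weighted sums of certain dependent random variables. *Tôhoku Math. J.*, 19:357–367.

[2] Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.*, 37:51–58.

[3] Blackwell, D. and J. B. MacQueen. (1973). Ferguson distributions via Pólya urn schemes. *Ann. Statist.*, 1:353–355.

[4] Borwein, P., Erdélyi, T. and G. Kós. (1999). Littlewood-type problems on [0,1]. *Proc. London Math. Soc.*, 79:22–46.

[5] Chatterjee, D., Maitra, T. and S. Bhattacharya. (2017). A short note on almost sure convergence of Bayes factors in the general set-up. arXiv:1703.04956.

[6] Diaconis, P. and S. L. Zabell. (1982). Updating subjective probability. *J. Amer. Statist. Assoc.*, 77:822–830.

[7] Duren, P. L. (1970). *Theory of $H^p$ Spaces*. New York: Academic Press.

[8] Gnedin, A., Hansen, B. and J. Pitman. (2007). Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. *Probab. Surveys*, 4:146–171.

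[9] Grendár, M., Judge, G. G. and R. K. Niven. (2007). Large deviations approach to Bayesian nonparametric consistency: the case of Pólya urn sampling. Working paper.

[10] Grendár, M. and R. K. Niven. (2006). The Pólya urn: limit theorems, Pólya divergence, maximum entropy and maximum probability. arXiv:cond-mat/0612697.

[11] Grünwald, P. and J. Langford. (2004). Suboptimal behaviour of Bayes and MDL in classification under misspecification. arXiv:math/0406221.

[12] Hart, S. and Y. Rinott. (2022). Posterior probabilities: nonmonotonicity, asymptotic rates, log-concavity, and Turán's inequality. arXiv:2209.11728.

[13] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30.

[14] Jana, S., Polyanskiy, Y. and Y. Wu. (2020). Extrapolating the profile of a finite population. *Proc. 33rd Conference on Learning Theory*.

[15] Newman, D. J. (1964). Rational approximation to $|x|$. *Michigan Math. J.*, 11:11–14.

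[16] Shalizi, C. R. (2009). Dynamics of Bayesian updating with dependent data and misspecified models. *Electron. J. Statist.*, 3:1039–1074.

[17] Shekhar, S. and A. Ramdas. (2026). Tighter confidence intervals under without replacement sampling via empirical rate functions. arXiv:2603.14423.
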